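\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ma}{\mathbf{a}}
\newcommand{\mb}{\mathbf{b}}
\newcommand{\calp}{\mathcal{P}}
\newcommand{\cald}{\mathcal{D}}
\newcommand{\cale}{\mathcal{E}}
\newcommand{\cala}{\mathcal{A}}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}
\begin{center}
\begin{Large}
How many cells does a permutation test need?\\
Optimal data dependent partitions for the Wasserstein two-sample problem
\end{Large}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Two samples of size $n$ in $[0,1]^d$ are to be compared through their frequencies in $k$
cells, which may depend in any way on the unlabelled pooled sample. We find the order of
the smallest Wasserstein distance $W_p$ that such a test can detect, for all $2\le k\le 2n$,
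and give a permutation test that attains it. The result is sharp up to constants if
$d\notin\{2p,4p\}$, and up to a power of $\log n$ otherwise. For a fixed bound on the
densities, at least 2, the order is $n^{-1/(2p)}+n^{-2/d}+n^{-1/d}k^{-1/(4p)}$. In that case,
when $d>4p$, about $n^{4p/d}$ cells are necessary and sufficient to match the best
unrestricted test, whereas tests that use only the frequencies in cells chosen independently
of the data need order $n^2$ cells. The rate for arbitrary distributions on the cube is
also obtained.
\end{abstract}

\section{Introduction}
The Wasserstein distance is a natural measure of the size of a departure from the null
hypothesis in the multivariate two-sample problem. In this problem, independent samples from
$P$ and $Q$ are used to test $P=Q$. Ramdas et al., \cite{ramdas}, survey tests built on the
distance, and Maillard and Saumard, \cite{maillard}, give a power guarantee for the
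permutation test based on $W_1$. Such a test solves a large transport problem for every
permutation.

One remedy is to replace each sample by its vector of frequencies in the $k$ cells of a
partition. Bigot et al., \cite{bigot}, do this with a fixed partition and the Sinkhorn
divergence. Del Barrio, Osorio and Quiroz, \cite{doq}, observe that in a permutation test the
partition may be learned from the pooled sample: as long as the sample labels are not used, it
is computed only once and the test remains valid. They use $k$-means clustering, prove a
central limit theorem for fixed $k$, and recommend $k=10$ or $15$ on the evidence of
simulations. Their proposal raises three questions. How much power must be lost in passing to
$k$ cells? Is anything gained by letting the cells depend on the data? Is $k$-means the right
way to choose them?

Several neighboring problems are understood. Without a restriction on the test, the sample
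size needed to detect a given Wasserstein distance is studied by Do Ba et al., \cite{doba},
and Deng et al., \cite{deng}, and under privacy constraints by Lee et al., \cite{lee}. Kim et
al., \cite{kim}, prove minimax optimality of permutation tests in several problems, and
Domingo-Enrich et al., \cite{cheap}, reduce the cost of the permutations. Beugnot et al.,
\cite{beugnot}, and Jacobs and Phillips, \cite{jacobs}, use $k$-means and grids to estimate
the distance. The work closest to ours is that of Acharya, Canonne and Tyagi, \cite{act}, who
find the cost of testing a discrete distribution when each observation is mapped to one of $k$
values, and show that random partitions are optimal. Their maps are chosen independently of
the data. Their lower bounds do not apply to partitions built from the pooled sample, and we
shall see that the corresponding bound is false for such partitions.

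The present article answers the three questions for two samples of size $n$ in $[0,1]^d$.
Suppose that the densities are bounded by a fixed constant, at least 2, and that
$d\notin\{2p,4p\}$. No smoothness is assumed. We prove that the smallest value of $W_p(P,Q)$
that can be detected uniformly, using the best partition of the pooled sample into
$2\le k\le 2n$ cells and the best statistic, has order
\begin{equation}\label{intro}
n^{-1/(2p)}+n^{-2/d}+n^{-1/d}\,k^{-1/(4p)}.
\end{equation}
The first two terms give the rate for unrestricted tests. The third is the price of using $k$
cells, and its exponent of $k$ does not depend on the dimension. For tests that see only the
frequencies in cells chosen independently of the data, the price is at least of order
$n^{-1/d}k^{-1/(2d)}$. Consequently, when $d>4p$, detecting a distance $\eps$ with the optimal
order of sample size takes about $\eps^{-2p}$ data dependent cells, but at least order
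$\eps^{-d}$ data independent ones. Two suitable cells already detect distances of order
$n^{-1/(2p)}+n^{-1/d}$, the general rate of convergence of the empirical measure itself (see
Fournier and Guillin, \cite{fg}). In contrast, the $k$-means tests with fixed $k$ miss some
alternatives at distance of order $k^{-1/d}$, however large $n$ is. Our theorems also give the
exact dependence on the density bound, including the case of no bound at all. When
$d\in\{2p,4p\}$, the upper and lower bounds differ by a factor $(\log n)^{2/p}$.

The optimal test combines known tools: multiscale grids as in \cite{doba}, the quadratic
statistic of Chan et al., \cite{chan}, the splitting of heavy bins of Diakonikolas and Kane,
\cite{dk}, and signed hashing, \cite{ams,ccf}. The gain from data dependence comes from one
further step, in which isolated points are set aside before the hashing. The lower bound must
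hold for every rule that forms cells after inspecting the points. Its main ingredient is a
comparison inequality, Lemma \ref{proj}, which bounds the information in the cell frequencies
for all partitions at once. We apply it to a prior with heavy and light sites, a device that
goes back to Batu et al., \cite{batu}, within the second moment method of Ingster,
\cite{ingster}.

Section 2 defines the class of tests and describes the optimal procedure. The upper and lower
bounds are proved in Section 3. Section 4 compares the result with what data independent
partitions and $k$-means can achieve.

\section{Options in permutation tests based on partitions}
\subsection{Definitions of $k$-cell tests and of their separation}
Fix $d\ge1$, $p\ge1$ and error probabilities $\alpha,\beta>0$ with $\alpha+\beta<1$. The
letters $c,C,n_0$ denote positive constants that depend only on these four numbers and may
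change from line to line. For distributions on $[0,1]^d$, $W_p^p(P,Q)$ is the minimum of
$\int\|x-y\|^p\,d\pi$ over the couplings $\pi$ of $P$ and $Q$. For $2\le\kappa<\infty$, let
$\calp_\kappa$ be the set of distributions on the cube with density at most $\kappa$, and let
$\calp_\infty$ be the set of all distributions on the cube.

We observe $n$ points from $P$ and $n$ from $Q$, all independent. Put $N=2n$. List the pooled
sample in uniformly random order as $Z=(Z_1,\dots,Z_N)$, and let $\sigma_i=1$ or $-1$ according
as $Z_i$ came from $P$ or from $Q$. Let $U$ stand for auxiliary randomness, independent of the
data.

A {\it $k$-cell test} divides $\{1,\dots,N\}$ into cells $C_1,\dots,C_k$, possibly empty, by a
measurable rule depending on $(Z,U)$. It then makes its decision as a measurable function of
$(Z,U,V)$, where
\[
V=(V_1,\dots,V_k),\qquad V_j=\sum_{i\in C_j}\sigma_i .
\]
If $\ma$ and $\mb$ are the frequency vectors of the two samples, then $V=n(\ma-\mb)$, while
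$\ma+\mb$ is determined by $(Z,U)$. The class therefore contains the tests in the basic setting
of \cite{doq}. These are permutation tests for statistics such as the Sinkhorn divergence
\begin{equation}\label{sink}
S_\lambda(\ma,\mb)=\min_{\pi}\sum_{j,l}\left(D_{jl}\pi_{jl}+\lambda\pi_{jl}\log\pi_{jl}\right),
\end{equation}
where $\pi$ has marginals $\ma,\mb$ and $D$ holds the squared distances between cell centers.
Taking $k=N$ imposes no restriction, since single points can then be used as cells.

We say that a test {\it detects $\eps$ on $\calp_\kappa$} if, for $P,Q\in\calp_\kappa$, it
rejects with probability at most $\alpha$ when $P=Q$, and at least $1-\beta$ when
$W_p(P,Q)\ge\eps$. Let $\eps^*(n,k,\kappa)$ be the infimum of the $\eps$ detected by some
$k$-cell test. Define $\kappa_k=\min(\kappa,\sqrt k)$ and
\begin{equation}\label{rate}
\rho=\rho(n,k,\kappa)=n^{-1/(2p)}+\left(\frac{\kappa_k}{n^2}\right)^{1/d}
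+(n\kappa_k)^{-1/d}\left(\frac{\kappa_k^2}{k}\right)^{1/(4p)} .
\end{equation}
Call the three terms $\rho_1,\rho_2,\rho_3$. Set $\Lambda=1$ if $d\notin\{2p,4p\}$ and
$\Lambda=(\log n)^{2/p}$ otherwise. Theorems \ref{upper} and \ref{lower} will show that
\[
c\rho\le\eps^*(n,k,\kappa)\le C\Lambda\rho
\qquad(n\ge n_0,\quad 2\le k\le N,\quad 2\le\kappa\le\infty).
\]
For fixed finite $\kappa$, $\rho$ has the order (\ref{intro}). For $\kappa=\infty$, it has the
order $n^{-1/(2p)}+(n\sqrt k)^{-1/d}$.

\subsection{The partition and the statistic}\label{proc}
Take $n$ large enough that $\rho<1$, and let $L$ be the least integer with $2^{-L}\le\rho$.
For each {\it level} $\ell=1,\dots,L$, let $\cald_\ell$ be the partition of $[0,1]^d$ into
$K_\ell=2^{\ell d}$ dyadic cubes. Put $\omega_\ell=\min(\kappa,1+K_\ell/n)$ and
\begin{equation}\label{gamma}
\gamma_\ell=K_\ell^{-p/d}\left(\frac{\sqrt{\omega_\ell K_\ell}}{n}
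+\frac{\min(\kappa,K_\ell/n)}{\sqrt k}\right)^{1/2},\qquad
w_\ell=\frac{\sqrt{\gamma_\ell}}{\sum_{i\le L}\sqrt{\gamma_i}} .
\end{equation}
The number $\gamma_\ell$ will measure the error incurred at level $\ell$, and $w_\ell$ is the
share of points and cells given to that level. Write $\nu_\ell=w_\ell n/8$. Two integers $r_0$
and $k_0$, depending only on $d,p,\alpha,\beta$, are fixed in the proof of Theorem
\ref{upper}. For $k\ge k_0$ the construction is as follows.
{\it
\begin{itemize}
\item[(i)] Reserve the first $\lfloor n/2\rfloor$ points of $Z$ as a pilot sample. For
$\ell=1,\dots,L$, assign the next $N_\ell$ points to level $\ell$, where the $N_\ell$ are
independent Poisson variables with means $2\nu_\ell$. If this requires more than $n$ points in
all, stop, use a single cell and set $T=0$.
\item[(ii)] Give each cube $R\in\cald_\ell$ a supply of $1+q_R$ boxes, where $q_R$ counts how
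many of the first $\min(K_\ell,\lfloor n/2\rfloor)$ pilot points lie in $R$. Each point of level
$\ell$ chooses a box of its cube, uniformly and independently.
\item[(iii)] Remove every point that is alone in its box. The removed points, the pilot sample
and the unassigned points form one residual cell.
\item[(iv)] Group the levels into packets. The levels with $k\le K_\ell\le n$, if there are any,
form one packet $J$, with $r_J=r_0+\lfloor k/8\rfloor$. Every other level $\ell$ is a packet
$J=\{\ell\}$, with $r_J=r_0+\lfloor w_\ell k/8\rfloor$. Packet $J$ has $2r_J$ cells, indexed by
$(J,j,\pm)$, $j\le r_J$. Send each of its boxes, with the points left in it, to one of these
cells, uniformly and independently.
\item[(v)] If $n_J$ is the number of points in the cells of packet $J$, compute
\[
T_J=\sum_{j\le r_J}(V_{J,j,+}-V_{J,j,-})^2-n_J,\qquad T=\sum_J c_J\sqrt{\max(T_J,0)},
\]
where $c_J^2=2\sum_{\ell\in J}K_\ell^{1-2p/d}/\nu_\ell^2$.
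\end{itemize}
}

For $2\le k<k_0$ we use only two cells, with $L$ and $w_\ell$ computed for $k=2$. Attach
independent variables $u_R$, uniform on $[0,1]$, to the cubes of all levels, and let
\begin{equation}\label{two}
f=\sum_{\ell\le L}w_\ell\sum_{R\in\cald_\ell}u_R\mathbf 1_R .
\end{equation}
Put each $Z_i$, independently, in the first cell with probability $f(Z_i)$ and in the second
cell otherwise. Take $T=|V_1|$.

In both cases, draw $B\ge2/\alpha$ independent uniform label vectors with sum zero. Keeping the
cells, recompute the statistic to get $T^{(1)},\dots,T^{(B)}$, and reject if
\begin{equation}\label{pval}
\frac{1+\#\{b\le B: T^{(b)}\ge T\}}{1+B}\le\alpha .
\end{equation}

With two cells, this test coincides with the one obtained by using (\ref{sink}) in
(\ref{pval}), for any $\lambda>0$. Indeed, $S_\lambda$ is symmetric and strictly convex in
$(\ma,\mb)$, and $\ma+\mb$ is the same for all permutations. Hence $S_\lambda$ is a strictly
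increasing function of $|V_1|$.

\section{Theoretical results}
It is convenient to work in the {\it independent model}. There the pairs $(Z_i,\sigma_i)$ are
i.i.d., $\sigma_i$ is a fair sign, and $Z_i$ has law $P$ or $Q$ according to that sign. Thus
$Z_i$ has law $M=(P+Q)/2$. Conditioning on the event $\cale=\{\sum_{i\le N}\sigma_i=0\}$ gives
the two-sample model. The first lemma controls this conditioning.

\begin{lem}\label{cond}
In the independent model:
\begin{itemize}
\item[(a)] If an event $\cala$ depends only on the first $n$ pairs and on independent
randomness, then $\Pr(\cala\mid\cale)\le2\Pr(\cala)$.
\item[(b)] If $F(\sigma)$ is a linear combination, with nonnegative coefficients, of products
$\prod_{i\le N}(1+u_i\sigma_i)$ with $|u_i|\le u<1$, then $\E(F\mid\cale)\le\E F/(1-u^2)$.
\end{itemize}
\end{lem}
\begin{proof}
Let $b_j=\binom{2j}{j}4^{-j}$, so that $\Pr(\cale)=b_n\ge1/(2\sqrt n)$. Given the first $n$
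pairs, the probability of $\cale$ is at most the largest atom of a Binomial$(n,1/2)$ law, which
is at most $1/\sqrt n$. This proves (a).

For (b) it suffices to consider a single product, whose mean is 1. By Fourier inversion and the
beta integral,
\begin{align*}
\E(F\mathbf 1_\cale)&=\frac1{2\pi}\int_0^{2\pi}\prod_{i\le N}(\cos t+\mathrm{i}u_i\sin t)\,dt\\
&\le\frac1{2\pi}\int_0^{2\pi}(\cos^2t+u^2\sin^2t)^n\,dt=\sum_{j=0}^nu^{2j}b_jb_{n-j}.
\end{align*}
Now $b_jb_{n-j}\le b_n$, because the left side is the probability that a simple random walk is
at zero at both times $2j$ and $2n$.
\end{proof}

The next lemma describes a single packet. Without step (iii), the term $\min(m,s^2)$ in it would
be $m$, which is much larger when most boxes are nearly empty.

\begin{lem}\label{sketch}
Suppose that each of finitely many boxes $G$ receives $X_G$ points with label $1$ and $Y_G$
with label $-1$. Let all these numbers be independent Poisson variables, with means $x_G$ and
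$y_G$. Remove the isolated points, send the boxes to $2r$ cells as in (iv), and form $T_J$ as in
(v). Put
\[
\mu=\sum_G(x_G-y_G)^2,\qquad m=\sum_G(x_G+y_G),\qquad s^2=\sum_G(x_G+y_G)^2,
\]
and $\tau=s+\min(m,s^2)/\sqrt r$. Then
\[
\E\left|\sqrt{\max(T_J,0)}-\sqrt\mu\right|\le4\sqrt\tau+\sqrt{2\mu/r}.
\]
\end{lem}
\begin{proof}
Let $n_G$ be the number of points left in $G$, let $v_G$ be the sum of their labels, and let
$(j_G,\eta_G)\in\{1,\dots,r\}\times\{\pm1\}$ be the cell chosen by $G$. Whether or not a point
was removed,
\[
v_G^2-n_G=(X_G-Y_G)^2-X_G-Y_G .
\]
With $z_G=x_G+y_G$, this variable has mean $(x_G-y_G)^2$ and variance
$2z_G^2+4z_G(x_G-y_G)^2$. Write $T_J=T'+T''$, where
\[
T'=\sum_G(v_G^2-n_G),\qquad
T''=\sum_{G\ne G'}\mathbf 1\{j_G=j_{G'}\}\,\eta_G\eta_{G'}v_Gv_{G'} .
\]
Then $\E T'=\mu$ and $\mathrm{Var}\,T'\le2s^2+4s\mu$. Also
$\E n_G=z_G(1-e^{-z_G})\le\min(z_G,z_G^2)$, so that
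\[
\E(T'')^2=\frac2r\sum_{G\ne G'}\E v_G^2\,\E v_{G'}^2\le\frac2r\left(\mu+\min(m,s^2)\right)^2 .
\]
It follows that $\E|T_J-\mu|\le\sqrt2\,\tau+2\sqrt{\tau\mu}+\sqrt{2/r}\,\mu$. To conclude, bound
$|\sqrt{\max(T_J,0)}-\sqrt\mu|$ by $|T_J-\mu|^{1/2}$ if $\mu\le\tau$, and by
$|T_J-\mu|/\sqrt\mu$ if $\mu>\tau$.
\end{proof}

\begin{lem}\label{sum}
Let $\Gamma=\sum_{\ell\le L}\gamma_\ell/w_\ell=(\sum_{\ell\le L}\sqrt{\gamma_\ell})^2$. For
$n\ge n_0$ and $2\le k\le N$, we have $\Gamma\le C(\Lambda\rho)^p$.
\end{lem}
\begin{proof}
Write $K=K_\ell$. From (\ref{gamma}) and $k\le2n$,
\begin{align}
\gamma_\ell&\le Cn^{-1/2}K^{1/4-p/d}+Cn^{-1/2}k^{-1/4}K^{1/2-p/d},\label{ga}\\
\gamma_\ell&\le n^{-1/2}\kappa^{1/4}K^{1/4-p/d}+\kappa^{1/2}k^{-1/4}K^{-p/d}.\label{gb}
\end{align}
If $d<2p$, then (\ref{ga}) decreases geometrically in $\ell$ from at most $C\rho_1^p$, and we are
done. Let $d\ge2p$. Use (\ref{ga}) for $K\le2^dn\kappa_k$ and (\ref{gb}) for larger $K$. Since
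$K_L\le(2/\rho)^d$, the second range is empty when $\kappa_k=\sqrt k$. So we may replace
$\kappa$ by $\kappa_k$ in (\ref{gb}).

Each of the four terms is a geometric sequence in $\ell$. We check that each is at most
$C\rho^p$ on its range. The last terms of (\ref{ga}) and (\ref{gb}) are bounded by their values
at $K=2^dn\kappa_k$, which are at most $C\rho_3^p$. If $d\le4p$, the first term of (\ref{ga}) is
at most $C\rho_1^p$, and the first term of (\ref{gb}) is at most
\[
(n\kappa_k)^{-p/d}\kappa_k^{1/2}n^{-1/4}\le C\rho_3^p .
\]
If $d>4p$, both first terms are at most $CK_L^{-p/d}(\kappa_kK_L/n^2)^{1/4}$. This is at most
$C\rho^p$, because $K_L^{-1/d}\le\rho$ and $K_L\le(2/\rho_2)^d$.

If $d\notin\{2p,4p\}$, none of the sequences is constant, and their square roots have sums at
most $C\rho^{p/2}$. Otherwise, use $L\le C\log n$.
\end{proof}

\begin{theo}\label{upper}
Let $n\ge n_0$, $2\le k\le N$ and $2\le\kappa\le\infty$. The procedure of Section \ref{proc} is
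a $k$-cell test. It has level at most $\alpha$ for every $P=Q$, and it detects $C\Lambda\rho$ on
$\calp_\kappa$.
\end{theo}
\begin{proof}
When $P=Q$, the variables $T,T^{(1)},\dots,T^{(B)}$ are exchangeable, which gives the level. For
any $t>0$, the test rejects if $T>t$ and at most $\alpha B/2$ of the $T^{(b)}$ exceed $t$. By
Markov's inequality,
\begin{equation}\label{type2}
\Pr(\mbox{accept})\le\Pr(T\le t)+\frac2\alpha\Pr(T^{(1)}>t).
\end{equation}
Put $A_\ell=\sum_{R\in\cald_\ell}|P(R)-Q(R)|$ and $A=\sum_{\ell\le L}K_\ell^{-p/d}A_\ell$. The
dyadic transport bound (Proposition 1 in Weed and Bach, \cite{weed}) states that
\[
W_p^p(P,Q)\le d^{p/2}\left(2^{-Lp}+2^pA\right).
\]
By Lemma \ref{sum}, it is thus enough to prove that the power is at least $1-\beta$ whenever
$A/\Gamma$ exceeds a large constant. Set $\delta=\alpha\beta/24$ and $r_0=\lceil8/\delta^2\rceil$.

\medskip\noindent{\it The case $k\ge k_0$.} Since $K_L\le(2/\rho_3)^d\le2^dnk^{1/2+d/(4p)}$, at
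most $C\log k$ levels have $K_\ell<k$ or $K_\ell>n$. The number of cells is therefore at most
$1+k/2+Cr_0\log k$. Choose $k_0$ so that this is at most $k$ for all $k\ge k_0$.

First run the procedure on an infinite sequence from the independent model, without the stopping
rule in (i). Given the pilot sample, Lemma \ref{sketch} applies to each packet $J$. A box of
$R\in\cald_\ell$ has
\[
x_G=\frac{\nu_\ell P(R)}{1+q_R},\qquad y_G=\frac{\nu_\ell Q(R)}{1+q_R}.
\]
Denote the quantities of the lemma by $\mu_J,m_J,s_J,\tau_J$. Level $\ell$ has at most $2K_\ell$
boxes, and over them $\sum|x_G-y_G|=\nu_\ell A_\ell$. Two applications of the Cauchy--Schwarz
inequality give $\mu_J\ge\sum_{\ell\in J}\nu_\ell^2A_\ell^2/(2K_\ell)$ and
\begin{equation}\label{signal}
T^\circ:=\sum_Jc_J\sqrt{\mu_J}\ge A .
\end{equation}
If $P=Q$, then $T^\circ=0$.

The count $q_R$ is Binomial$(q,M(R))$, with $q=\min(K_\ell,\lfloor n/2\rfloor)$. Hence
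$M(R)\,\E(1+q_R)^{-1}\le1/(q+1)$. Since also $M(R)\le\kappa/K_\ell$,
\[
\E\sum_{R\in\cald_\ell}\frac{M(R)^2}{1+q_R}\le\frac{2\omega_\ell}{K_\ell},
\qquad\mbox{and so}\qquad
\E s_J^2\le8\sum_{\ell\in J}\frac{\nu_\ell^2\omega_\ell}{K_\ell}.
\]
For a packet $J=\{\ell\}$ with $K_\ell<k$ or $K_\ell>n$, we have $m_J=2\nu_\ell$ and
$r_J\ge w_\ell k/8$. Therefore
\[
c_J^2\,\E\tau_J\le CK_\ell^{-2p/d}\left(\frac{\sqrt{\omega_\ell K_\ell}}{\nu_\ell}
+\frac{\min(K_\ell/\nu_\ell,\kappa)}{\sqrt{w_\ell k}}\right)\le C\frac{\gamma_\ell^2}{w_\ell^2}.
\]
For the packet of levels with $k\le K_\ell\le n$, we have $\E s_J^2\le Cn^2/k$, $m_J\le n$ and
$r_J\ge k/8$. Thus $\E\tau_J\le Cn/\sqrt k$, and
\[
c_J^2\,\E\tau_J\le C\sum_{\ell\in J}\frac{K_\ell^{1-2p/d}}{w_\ell^2\,n\sqrt k}
\le C\sum_{\ell\in J}\frac{\gamma_\ell^2}{w_\ell^2}.
\]
Consequently $\Xi=4\sum_Jc_J\sqrt{\tau_J}$ satisfies $\E\Xi\le C_1\Gamma$ for a constant $C_1$,
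and Lemma \ref{sketch} gives
\[
\E\left(|T-T^\circ|\;\big|\;\mbox{pilot sample}\right)\le\Xi+\delta T^\circ/2 .
\]
Take $t=C_1\Gamma/\delta$. For the pair $(M,M)$, which belongs to $\calp_\kappa$, Markov's
inequality gives $\Pr(T>t)\le\delta$. For a pair $(P,Q)$ with $A\ge2t$, (\ref{signal}) shows that
$T\le t$ implies $|T-T^\circ|\ge T^\circ/2\ge t$. Hence $\Pr(T\le t)\le\E\Xi/t+\delta\le2\delta$.

Return to the two-sample model. By Chebyshev's inequality the procedure stops at (i) with
probability at most $4/n$. Otherwise $T$ involves only the first $n$ pairs, so Lemma
\ref{cond}(a) gives $\Pr(T\le t)\le4/n+4\delta$. For $T^{(1)}$, apply that lemma twice, to remove
the conditioning on the true labels and on the new ones. The points with their new labels then
follow the independent model for $(M,M)$, and we get $\Pr(T^{(1)}>t)\le4\delta$. The right side
of (\ref{type2}) is at most $4/n+4\delta+8\delta/\alpha\le\beta$.

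\medskip\noindent{\it The case $k<k_0$.} Here $\rho(n,2,\kappa)\le C\rho(n,k,\kappa)$, so we may
take $k=2$. Then $K_L\le Cn$, and hence $K_\ell^{1-2p/d}/n\le C\gamma_\ell^2$. Put
\[
\Delta^2=\sum_{\ell\le L}w_\ell^2\sum_{R\in\cald_\ell}(P(R)-Q(R))^2
\ge\sum_{\ell\le L}\frac{w_\ell^2A_\ell^2}{K_\ell}.
\]
By Cauchy--Schwarz, $A\le C\sqrt n\,\Delta\,\Gamma$, so $\sqrt n\,\Delta$ is large when
$A/\Gamma$ is large. With $f$ as in (\ref{two}), the variable $I=\int f\,d(P-Q)$ is a linear
combination of the $u_R$ whose coefficient vector has norm $\Delta$. By Ball's cube slicing
theorem, \cite{ball}, its density is at most $\sqrt2/\Delta$. Given $f$, the variable $V_1$ has
mean $nI$ and variance at most $n/2$. For $t=\sqrt{n/\delta}$ it follows that
\[
\Pr(T\le t)\le\Pr(n|I|\le2t)+\frac\delta2\le\frac{4\sqrt2}{\sqrt{\delta n}\,\Delta}+\frac\delta2
\le\delta,
\]
once $A/\Gamma$ is large enough. Finally, $\E(T^{(1)})^2\le2n$, so $\Pr(T^{(1)}>t)\le2\delta$.
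Now (\ref{type2}) completes the proof.
\end{proof}

We turn to the lower bound. For $I\subset\{1,\dots,N\}$, write $\sigma_I=\prod_{i\in I}\sigma_i$.
The bound in the next lemma depends on the partition only through its number of cells. It can
therefore be applied after conditioning on the pooled sample, whatever rule produced the cells.

\begin{lem}\label{proj}
Let $\sigma$ be uniform on $\{-1,1\}^N$ and let $F=\sum_I\hat F_I\sigma_I$. Let $\zeta$ be a
centered Gaussian vector in $\real^N$ whose covariance matrix has nonnegative entries, rank at
most $q$, and eigenvalues at most $v<1/e$. Suppose that $|\hat F_I|\le\E\prod_{i\in I}\zeta_i$
for all $I$. Then, for every partition into $k$ cells,
\[
\E\left[\E(F\mid V)^2\right]\le(1-e^2v^2)^{-\min(k,q)/2}.
\]
\end{lem}
\begin{proof}
Discard the empty cells and let $n_j=|C_j|$. Call $\mathbf r=(|I\cap C_j|)_j$ the profile of $I$.
Conditioning on $V$ averages over the permutations within cells. So it replaces $\sigma_I$ by the
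average of the $\prod_j\binom{n_j}{r_j}$ characters with the same profile. By orthonormality,
\[
\E\left[\E(F\mid V)^2\right]=\sum_{\mathbf r}
\Big(\sum_{I\text{ of profile }\mathbf r}\hat F_I\Big)^2\Big/\prod_j\binom{n_j}{r_j}.
\]
Put $G_j=n_j^{-1/2}\sum_{i\in C_j}\zeta_i$. By Wick's formula, all mixed moments of $\zeta$ are
nonnegative. Expanding the powers on the right and dropping the terms with a repeated index
therefore shows that
\[
\Big|\sum_{I\text{ of profile }\mathbf r}\hat F_I\Big|
\le\E\prod_j\frac{(\sqrt{n_j}\,G_j)^{r_j}}{r_j!}.
\]
Also $\binom mr\ge(m/r)^r\ge m^r/(e^rr!)$ for $r\le m$. If $G'$ is an independent copy of $G$,
we obtain
\[
\E\left[\E(F\mid V)^2\right]\le\sum_{\mathbf r}\Big(\E\prod_jG_j^{r_j}\Big)^2
\prod_j\frac{e^{r_j}}{r_j!}=\sum_{m\ge0}\frac{e^m}{m!}\,\E\langle G,G'\rangle^m ,
\]
where $\mathbf r$ now runs over all vectors of nonnegative integers. The vector $G$ is the image
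of $\zeta$ under a matrix with orthonormal rows. Its covariance thus has at most $\min(k,q)$
nonzero eigenvalues $v_i$, each at most $v$. Diagonalizing,
\[
\E\exp(\pm e\langle G,G'\rangle)=\prod_i(1-e^2v_i^2)^{-1/2}<\infty .
\]
By dominated convergence, this product is the sum of the last series.
\end{proof}

The alternatives will live on separated cubes. For $K\ge K_0(d)$, the unit cube contains $2K$
congruent cubes with total volume at least $2/3$ and mutual distances at least $cK^{-1/d}$. To
see this, take $2K$ cubes of the grid of mesh $1/\lceil(2K)^{1/d}\rceil$ and shrink each one to
$4/5$ of its volume. Group them in $K$ pairs, called {\it sites}. For a site $R$, let $\psi_R$ be
$1$ on one of its cubes, $-1$ on the other and $0$ elsewhere.

Let $M$ be carried by the sites and uniform on each of them, and let $g=\sum_Rt_R\psi_R$ with
$|t_R|\le1$. Then $P=(1+g)M$ and $Q=(1-g)M$ are probability measures. Any coupling of them moves
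mass at least $\int|g|\,dM$ between different cubes. Hence
\begin{equation}\label{far}
W_p^p(P,Q)\ge cK^{-p/d}\int|g|\,dM .
\end{equation}

\begin{theo}\label{lower}
For $n\ge n_0$, $2\le k\le N$ and $2\le\kappa\le\infty$, no $k$-cell test detects $c\rho$ on
$\calp_\kappa$. Together with Theorem \ref{upper},
\[
c\rho\le\eps^*(n,k,\kappa)\le C\Lambda\rho .
\]
\end{theo}
\begin{proof}
For each $i=1,2,3$ we construct a prior on null pairs and a prior on pairs with
$W_p\ge c\rho_i$. It suffices that, for every partition rule, the two resulting laws of
$(Z,U,V)$ be at total variation distance less than $1-\alpha-\beta$. Below, $\eta>0$ is a small
constant.

For $\rho_1$, let $P$ be uniform on the two slabs $\{x_1\le1/3\}$ and $\{x_1\ge2/3\}$. Let $Q$ be
uniform on each slab, with masses $(1\pm a)/2$, where $a=\eta/\sqrt n$. Both belong to
$\calp_2$, and $W_p^p(P,Q)\ge3^{-p}a/2$. The $\chi^2$ divergence of the complete data from their
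law under $(P,P)$ is $(1+a^2)^n-1\le e^{\eta^2}-1$, which is small.

\medskip\noindent{\it The priors for $\rho_2$ and $\rho_3$.} Let
$\theta=\max(2,\lfloor\kappa_k\rfloor)$. Then $\theta\le\kappa$, $\theta^2\le2n$ and
$\kappa_k/2\le\theta\le\sqrt2\,\kappa_k$. An integer $h\ge4n$ and a small amplitude $a>0$ will be
chosen later. Take $K=\theta h$ sites, and let $H$ be a uniformly random set of $h$ of them.
Call these sites heavy and the others light. Let $M$ give mass $\theta/(2K-h)$ to each heavy site
and $1/(2K-h)$ to each light one. With independent fair signs $\xi_R$, put
\[
g=a\sum_{R\notin H}\xi_R\psi_R .
\]
The null pair is $(M,M)$ and the alternative is $((1+g)M,(1-g)M)$. Since $2K-h\ge3K/2$, all the
densities are at most $\theta$. The light sites have total mass at least $1/3$, so (\ref{far})
gives
\begin{equation}\label{sep}
W_p^p\ge ca(\theta h)^{-p/d}.
\end{equation}
The heavy sites carry no signal. Their role is to prevent a partition from profiting by
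selecting the most crowded sites.

\medskip\noindent{\it The likelihood ratio.} In the independent model, $Z$ has the same law
under both priors. Under the null prior, $\sigma$ is uniform and independent of $Z$. The
likelihood ratio of $(Z,\sigma)$ is
\[
F(\sigma)=\sum_I\hat F_I\sigma_I,\qquad \hat F_I=\E\Big[\prod_{i\in I}g(Z_i)\;\Big|\;Z\Big].
\]
That is, $F$ is the average of $\prod_i(1+g(Z_i)\sigma_i)$ over the law of $(H,\xi)$ given $Z$.
Under this law the signs are still fair and independent of $H$. A set $H$ has weight
proportional to $\prod_{R\in H}\theta^{m_R}$, where $m_R$ is the number of points in $R$.

We claim that, for every family $\mathcal S$ of occupied sites,
\begin{equation}\label{switch}
\Pr(H\cap\mathcal S=\emptyset\mid Z)\le\prod_{R\in\mathcal S}2\theta^{1-m_R}.
\end{equation}
Fix $R\in\mathcal S$. A set $H$ that avoids $\mathcal S$ contains at least $h-N\ge h/2$ empty
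sites. Exchanging one of them for $R$ multiplies its weight by $\theta^{m_R}$ and yields a set
that avoids $\mathcal S\setminus\{R\}$. Each such set is obtained at most $K$ times. The
probability for $\mathcal S$ is thus at most $(2K/h)\theta^{-m_R}$ times the probability for
$\mathcal S\setminus\{R\}$, and (\ref{switch}) follows by induction.

By the symmetry of the signs, $\hat F_I=0$ unless $I$ has an even number $2r_R$ of points in
every site. In that case (\ref{switch}) gives
\[
|\hat F_I|\le\prod_{R:\,r_R\ge1}2\theta^{1-m_R}a^{2r_R}.
\]
For $1\le r\le m/2$, we have $\theta^{1-m}\le\theta^{-r}2^{1-m/2}$ and
$2^{-m/2}\le e^{-m/3}\le r!\,(3/m)^r$. Therefore
\[
2\theta^{1-m}a^{2r}\le(2r-1)!!\,(v/m)^r,\qquad\mbox{where }v=12a^2/\theta .
\]
Give all the points of each site with $m_R\ge2$ a common Gaussian value $\zeta_i$, of mean zero
and variance $v/m_R$, independently over sites. Set $\zeta_i=0$ for the other points. Then
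$|\hat F_I|\le\E\prod_{i\in I}\zeta_i$. The covariance of $\zeta$ has nonnegative entries, its
nonzero eigenvalues equal $v$, and its rank is the number $q$ of sites with at least two points.

Let $\E_0$ denote expectation in the independent model under the null prior. The likelihood
ratio of $(Z,U,V)$ is $\bar F=\E_0(F\mid Z,U,V)$. Given $(Z,U)$ the partition is fixed, and
Lemma \ref{proj} yields
\[
\E_0(\bar F^2\mid Z,U)\le(1-e^2v^2)^{-\min(k,q)/2}.
\]

\medskip\noindent{\it Fixed sample sizes.} The event $\cale$ is determined by $V$ and has the
same probability under both priors. So $\bar F$ is also the likelihood ratio in the two-sample
model. As a function of $\sigma$, $\bar F$ is an average of products $\prod_i(1+u_i\sigma_i)$
with $|u_i|\le a$. Moreover,
\[
(1+u\sigma_i)(1+u'\sigma_i)=(1+uu')\Big(1+\frac{u+u'}{1+uu'}\,\sigma_i\Big),
\qquad\Big|\frac{u+u'}{1+uu'}\Big|\le2a .
\]
Thus Lemma \ref{cond}(b) applies to $\bar F^2$, with $u=2a$.

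For $q_0>0$, let $\cala=\{\min(k,q)\le q_0\}$. The measures $P$, $Q$ and $M$ give the same mass to
each site. Hence $\cala$ has the same probability under both priors in the two-sample model,
that is, $\E_0((\bar F-1)\mathbf 1_\cala\mid\cale)=0$. By Cauchy--Schwarz on $\cala$, the total
variation distance is at most
\begin{equation}\label{tv}
\Pr(\cala^c)+\frac12\left(\frac{(1-e^2v^2)^{-q_0/2}}{1-4a^2}-1\right)^{1/2}.
\end{equation}

\medskip\noindent{\it Choice of the parameters.} First take $h=4n$, $a^2=\eta\theta/\sqrt k$ and
$q_0=k$. Then $\cala$ always holds, $a^2\le\sqrt2\,\eta$ and $v^2q_0=144\eta^2$. So (\ref{tv})
tends to zero with $\eta$, uniformly in $n,k,\kappa$. For fixed small $\eta$, (\ref{sep}) gives
$W_p\ge c\rho_3$.

Next take $h=\lceil8n^2/\theta^2\rceil\ge4n$, $a^2=\eta$ and $q_0=\theta^2/\eta$. Every site has
mass at most $1/h$, so $\E q\le\binom N2/h\le\theta^2/4$ and $\Pr(\cala^c)\le\eta/4$. Also
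$v^2q_0=144\eta$. Again (\ref{tv}) tends to zero uniformly with $\eta$, and now (\ref{sep}) gives
$W_p\ge c\rho_2$.
\end{proof}

The density bound enters the procedure only through $L$ and the weights $w_\ell$. If these are
computed with $\kappa=2$, the proof of Theorem \ref{upper} applies to any finite true bound
$\kappa$, with constants that then depend on $\kappa$. So the bound need not be known in order
to attain (\ref{intro}).

\section{Performance comparison of partition schemes}
\subsection{Partitions that ignore the data}
Call a test {\it data independent} if it has the following form. Functions
$\phi_1,\dots,\phi_k\ge0$ with sum 1 are chosen, possibly at random, independently of the data.
Each observation $z$ is put in cell $j$ with probability $\phi_j(z)$, independently of the
others. The decision uses only the $\phi_j$, the two frequency vectors and independent
randomness. Indicator functions give ordinary partitions of the cube. The following bound adapts
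the argument of \cite{act}.

\begin{prop}\label{indep}
Let $n\ge n_0$ and $k\ge2$. If a data independent test with $k$ cells detects $\eps$ on
$\calp_2$, then $\eps\ge c(n\sqrt k)^{-1/d}$. If the $\phi_j$ are not random, then also
$\eps\ge ck^{-1/d}$.
\end{prop}
\begin{proof}
Let $M$ be uniform on $K$ sites and put $g_t=\frac13\sum_Rt_R\psi_R$ for $t\in[-1,1]^K$. The
measures $(1\pm g_t)M$ belong to $\calp_2$. Condition on the $\phi_j$ and discard those with
$\int\phi_j\,dM=0$. By Cauchy--Schwarz,
\[
\Phi g=\left(\int g\phi_j\,dM\Big/\Big(\int\phi_j\,dM\Big)^{1/2}\right)_j
\]
defines a contraction from $L^2(M)$ to $\real^k$. Let $t$ be a vector $\xi$ of independent fair
signs, with independent copy $\xi'$. Relative to $(M,M)$, the likelihood ratio of the cell
assignments of both samples has second moment
\[
\E\left(1+\langle\Phi g_\xi,\Phi g_{\xi'}\rangle\right)^{2n}
\le\E\exp\left(2n\langle\Phi g_\xi,\Phi g_{\xi'}\rangle\right)\le(1-n^2/K^2)^{-k/2}.
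\]
For the last step, replace $\xi$ and then $\xi'$ by standard Gaussian vectors, which can only
increase the expectation. The bilinear form in the exponent has rank at most $k$ and norm at
most $n/K$. Taking $K=\lceil Cn\sqrt k\rceil$ and using (\ref{far}) proves the first claim.

For the second, take $K=\max(2k,K_0)$. Let $t$ be an extreme point of the polytope
$\{t\in[-1,1]^K:\Phi g_t=0\}$. At least $K-k$ of its coordinates are $\pm1$, so
$\int|g_t|\,dM\ge1/6$. The frequencies have exactly their null law, and (\ref{far}) applies.
\end{proof}

Table \ref{tab} records what Theorems \ref{upper} and \ref{lower} and Proposition \ref{indep} say
about the number of cells needed to match the best unrestricted test.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|}
\hline
& Best & Data dependent & Data independent & Fixed\\
Dimension & separation & (exact order) & (at least) & (at least)\\
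\hline
$d<2p$ & $n^{-1/(2p)}$ & $2$ & $2$ & $n^{d/(2p)}$\\
$2p<d<4p$ & $n^{-1/(2p)}$ & $n^{2-4p/d}$ & $n^{d/p-2}$ & $n^{d/(2p)}$\\
$d>4p$ & $n^{-2/d}$ & $n^{4p/d}$ & $n^2$ & $n^2$\\
\hline
\end{tabular}
\caption{Order of the number of cells needed to detect a constant multiple of the best possible
$W_p$ separation, for a fixed density bound $2\le\kappa<\infty$.}\label{tab}
\end{table}

\subsection{The $k$-means partition}
Besides their basic setting, the authors of \cite{doq} use {\it double centers}: the cost matrix
is built from the separate means of the two samples in each cell. The next statement covers both
versions.

\begin{prop}\label{kmeans}
For every $k$ there are $P,Q\in\calp_C$ with $W_p(P,Q)\ge ck^{-1/d}$ and the following property.
Cluster the pooled sample by an exact solution of the $k$-means problem. Consider a permutation
test with a fixed number $B$ of permutations, whose statistic is a function of the frequencies
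and the means of the two samples in the clusters. Then its rejection probabilities under $(P,Q)$
and under $(P,P)$ differ by $o(1)$ as $n\to\infty$.
\end{prop}
\begin{proof}
Fix distributions $P_0\ne Q_0$ on the unit ball, with bounded densities and the same mean and
covariance. Let $h=1/\lceil k^{1/d}\rceil$ and $r=h/20$. Let $z_1,\dots,z_k$ be centers of distinct
cubes of the grid of mesh $h$. Define $P$ and $Q$ as the equal mixtures of the images of $P_0$ and
$Q_0$ under the maps $x\mapsto z_j+rx$. Their densities are at most $C$. Copying a rescaled
Kantorovich--Rubinstein potential on every ball, with value zero at its center, shows that
$W_p\ge W_1\ge rW_1(P_0,Q_0)$.

With probability tending to one, each ball holds between $N/(2k)$ and $2N/k$ points. We check
that the clusters are then the balls. Say that a center serves ball $j$ if it lies within $h/3$
of $z_j$, and compare with the solution that uses the mean of each ball. In that solution each
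ball costs at most $2Nr^2/k$. A ball served exactly once cannot cost less than in that solution,
as one sees by projecting its center on the ball. If $u$ balls are not served, each of them costs
at least $16Nr^2/k$, and at most $u$ balls are served more than once. Optimality forces $u=0$.
Each ball then has exactly one center, which is the nearest center to all its points.

Now condition on the true labels, the $B$ permuted label vectors and the ball containing each
point. These have the same law under $(P,Q)$ and $(P,P)$. They divide the points into $k2^{B+1}$
classes, whose sizes tend to infinity in probability. The sums of the points in these classes are
conditionally independent, and they determine all $B+1$ values of the statistic when the clusters
are the balls. Standardized sums of i.i.d.\ vectors with bounded density and finite variance have
densities that converge to the Gaussian one (Theorem 19.1 in \cite{br}). By Scheff\'e's lemma, the
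total variation distance between the sums of $m$ points from $P_0$ and from $Q_0$ therefore tends
to zero as $m\to\infty$. The claim follows.
\end{proof}

\subsection{Comments on the comparisons}
For bounded densities, the proposal of \cite{doq} to learn the cells from the pooled sample saves
a power of $n$ in the number of cells, in both of the last two rows of Table \ref{tab}. For
$W_2$ in dimension 5, the dimension of most of their experiments, order $n^{2/5}$ cells are
necessary and sufficient. A fixed partition needs at least order $n^{5/4}$, and a random data
independent one at least $n^{1/2}$. In dimension 20, order $n^{2/5}$ cells are again enough, while
both alternatives need order $n^2$. The density bound matters: when $\kappa\ge\sqrt k$, the term
$\rho_3$ coincides with the first bound of Proposition \ref{indep}.

The optimal cells constructed here are scattered sets, quite unlike $k$-means clusters. For
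$k\ge k_0$ the statistic is built from quadratic forms, and we do not claim that the Sinkhorn
divergence attains the same rate. The guarantees concern the worst case, with constants that
depend on $d$. They are therefore compatible with the good behavior of $k$-means against the
particular alternatives simulated in \cite{doq}. Theorem \ref{lower} concerns tests that see the
labels through frequencies; double centers are covered only by Proposition \ref{kmeans}. The exact
power of $\log n$ in the dimensions $d=2p$ and $d=4p$ remains open.

\end{document}
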